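\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\argmin}{argmin}

\title{The price of the Slater condition in the simple bilevel programming (SBP) problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dempe, Dutta, Pandit and Rao solve the simple bilevel programming problem through subproblems that bound the lower level objective by a value it is known to attain, plus a slack, so that the Slater condition always holds. We ask how fast such values can approach the minimum when the points producing them are chosen as well as possible. Between two evaluations we allow any number of subproblems, with any objectives, at the levels already known to be feasible. For every convex body in $\R^n$ and every deterministic method that evaluates one point per round, we construct a convex objective with Lipschitz gradient, taking values in $[0,1]$ on the body, whose error is at least $e^{-2k/\sqrt n}/(4n+5)$ in every round $k$. A conceptual algorithm, which needs no Lipschitz gradient, shows that the constant $2$ is optimal as $n\to\infty$. For large $n$, exact line searches and randomization improve the exponent by at most a constant factor. In contrast, the original algorithm can be arbitrarily slow on a fixed problem in the plane.
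\end{abstract}

\noindent\textbf{Keywords:} Simple bilevel programming, Slater condition, lower complexity bound, method of centers.

\section{Introduction}
The subject of this article is the simple bilevel programming (SBP) problem
\begin{equation}\label{sbp}
\begin{cases}
\min f(x)\\
\text{subject to } x\in\argmin\{g(y): y\in C\}.
\end{cases}
\end{equation}
Our standing assumptions are these.
\begin{itemize}
\item $C\subset\R^n$ is a convex body, that is, a compact convex set with nonempty interior.
\item The functions $f,g:\R^n\to\R$ are convex, and $g$ is continuously differentiable.
\end{itemize}
We write $\alpha=\min_C g$ and denote the optimal value of \eqref{sbp} by $f^*$. To fix the scale in worst case statements, we let $\G(C)$ be the class of such functions $g$ with $0\le g\le 1$ on $C$.

Dempe, Dutta, Pandit and Rao \cite{DDPR} approach \eqref{sbp} through the problems
\begin{equation}\label{Pk}\tag{$P_k$}
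\begin{cases}
\min f(x)\\
\text{subject to } g(x)\le\alpha_k+\eta_k,\quad x\in C,
\end{cases}
\end{equation}
where $\alpha_k=g(y_k)$ for some $y_k\in C$ and $\eta_k>0$. This form of the level guarantees the Slater condition. Their algorithm (SBP-LFS) obtains $y_k$ from a projected gradient step with an Armijo search. Without assuming that $\nabla g$ is Lipschitz, they prove that cluster points of the iterates solve \eqref{sbp} when the subproblem tolerances tend to zero. They give no rate, and they single out the construction of the levels as the delicate part of the scheme.

A solution $x$ of \eqref{Pk} satisfies $f(x)\le f^*$ and $g(x)-\alpha\le\alpha_k-\alpha+\eta_k$. So the guarantee offered by the scheme is governed by $\alpha_k-\alpha$, and we ask how fast this quantity can be made to decrease. We count the rounds in which the level is updated, and we give away everything that feasible subproblems at the known levels could reveal. Methods of this kind, which we call \emph{safe}, are defined in section 2. We obtain the following results for every convex body $C$.
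\begin{itemize}
\item For every deterministic safe method with one trial point per round there is a single $g\in\G(C)$, with Lipschitz gradient, such that $\alpha_k-\alpha\ge e^{-2k/\sqrt n}/(4n+5)$ for all $k$. If each round may contain an exact line search and $n\ge3$, the same holds with $(n-1)/2$ in place of $n$ in the exponent. For $n\ge7$, randomization gains at most a constant factor in the asymptotic exponent (Theorem \ref{lower}).
\item There is a deterministic safe method with one trial point per round that attains the exponent $(2-O(1/\ln n))/\sqrt n$ on all of $\G(C)$ (Theorem \ref{upper}). It is conceptual: we do not bound its arithmetic cost or the number of subproblems it consults in a round.
\end{itemize}
For deterministic methods with one trial point per round, the number of rounds needed for accuracy $\varepsilon$ is therefore
\[
\Big(\frac12+o(1)\Big)\sqrt n\,\ln\frac1\varepsilon
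\qquad\text{as } n\to\infty \text{ and } \frac{\ln(1/\varepsilon)}{\ln n}\to\infty .
\]
If infeasible subproblems may be posed and detected, bisection on the level needs only $\lceil\log_2(1/\varepsilon)\rceil$ rounds. In this sense the Slater condition costs a factor of order $\sqrt n$.

We now compare this with earlier work. Algorithms for (SBP) go back to Cabot \cite{Cabot}, Solodov \cite{Solodov}, and Beck and Sabach \cite{BS}. Wang, Shi and Jiang \cite{WSJ} use bisection on the upper level value. Zhang, Chen, Xu and Zhang \cite{ZCXZ} prove nearly tight lower bounds for zero-respecting first order methods. In fixed dimension, Nemirovski and Yudin \cite{NY} showed that methods using local information need on the order of $n\ln(1/\varepsilon)$ evaluations for small $\varepsilon$, which the center of gravity method \cite{Levin,Newman} achieves. When polynomially many local queries are allowed per round, Nemirovski \cite{Nem94} and Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS} proved lower bounds of $n^{1/3}$ and $\sqrt n$ rounds respectively, up to logarithms. None of these lower bounds covers the present scheme, since solving \eqref{Pk} is not a local operation.

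The closest classical relative of the scheme is Huard's method of centers \cite{Huard}, which moves to a center of the current sublevel set and then lowers the level. Rates are known for particular choices of center \cite{PP}, and for the related method of Mishkin, Bietti and Gower \cite{MBG}, which maximizes the gradient norm over the sublevel set. We know of no earlier determination of the best rate over all such choices. A factor $\sqrt n$ also appears in the interior point theory of Nesterov and Nemirovskii \cite{NN}. There it is an upper bound, and it uses a barrier for the epigraph of $g$ below the current level, which is the part that a safe method cannot see.

Several of our tools are borrowed. The lower bound uses a resisting oracle \cite{NY}, smoothed by infimal convolution as in Guzm\'an and Nemirovski \cite{GN}. Building convex functions from nested sublevel sets is a familiar source of counterexamples, see Bolte and Pauwels \cite{BP}. The algorithm combines centers of gravity with the model sublevel sets of Lemar\'echal, Nemirovskii and Nesterov \cite{LNN}. The principle that a step gives either descent or a deep cut is also used by Mart\'inez-Rubio, Bullins, Guzm\'an and Molina \cite{MBGM}.

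Section 2 shows by an example that (SBP-LFS) has no rate of convergence and introduces safe methods. Section 3 collects three lemmas. The lower bound is proved in section 4, and the algorithm showing its sharpness is analysed in section 5.

\section{General scheme for SBP and safe methods}
We first recall (SBP-LFS). Its parameters are step sizes $\beta_k$ in an interval $[\tilde\beta,\hat\beta]\subset(0,\infty)$ and a summable sequence $\eta_k>0$. From $x_k$ it computes the projection $z_k=P_C(x_k-\beta_k\nabla g(x_k))$, selects $y_k$ on the segment $[x_k,z_k]$ by the Armijo rule, and takes an approximate solution of \eqref{Pk} as $x_{k+1}$. The convergence theorem of \cite{DDPR} cannot be supplemented with any rate, even if the subproblems and the line searches are solved exactly.

\begin{Example}\label{slow}
Let $\delta_k$ be any sequence decreasing strictly to $0$, and put $c_k=\sqrt{2\delta_k}$. Define $m=1$ on $(c_0,\infty)$ and $m=\min_{j\le k}(1-c_{j+1}/c_j)$ on $(c_{k+1},c_k]$. Let $\theta$ be the odd function with $\theta(s)=\frac18\int_0^s m$ for $s\ge0$. Then $\theta$ is an increasing homeomorphism of $\R$, the map $s\mapsto s-8\theta(s)$ is nondecreasing, and $c_k-8\theta(c_k)\ge c_{k+1}$. Consider
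\[
f(u,v)=-u-v,\qquad g(u,v)=\frac{u^2}{2}+\int_0^v\theta^{-1},\qquad x_0=(c_0,\theta(c_0)).
\]
The function $g$ is strictly convex, coercive and continuously differentiable. Let $C$ be a disc containing $x-\beta\nabla g(x)$ whenever $g(x)\le g(x_0)+\sum_k\eta_k$ and $0\le\beta\le\hat\beta$. Then $\alpha=0$, and $C$ plays no role in the iterations.

By the optimality conditions for \eqref{Pk}, every iterate has the form $x_k=(s_k,\theta(s_k))$ with $s_k>0$, and $\nabla g(x_k)=(s_k,s_k)$. The convex function $t\mapsto g(x_k-t(1,1))$ has derivative $-2s_k$ at $t=0$ and a positive derivative at $t=2\theta(s_k)$. Hence
\[
g(x_{k+1})\ge g(y_k)\ge g(x_k)-4s_k\theta(s_k).
\]
If $s_{k+1}<s_k$, this gives $s_k^2-s_{k+1}^2\le 8s_k\theta(s_k)$. So $s_{k+1}\ge s_k-8\theta(s_k)$ in all cases. By induction $s_k\ge c_k$, and therefore $g(x_k)-\alpha\ge\delta_k$ for every $k$. \hfill$\Box$
\end{Example}

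It is thus natural to keep the subproblems and to look for better points $y_k$. To cover every way of choosing them we use the following definition.

\begin{Definition}\label{safe}
A \emph{safe method of order $d$} knows $f$ and $C$ and proceeds in rounds $k=1,2,\dots$. In round $k$ it names an affine subspace $Q_k$ of dimension at most $d$ that meets $C$. It then receives the number
\[
\alpha_k=\min\{g(y): y\in C\cap(Q_1\cup\dots\cup Q_k)\}
\]
and the entire function $\max\{g,\alpha_k\}$ on $\R^n$. For a deterministic method, $Q_k$ is an arbitrary function of the earlier answers. For a randomized method, it is a measurable function of these answers and of a random seed.
\end{Definition}

Order $0$ means one trial point per round, and order $1$ allows an exact line search. The function $\max\{g,\alpha_k\}$ determines all sets $\{g\le z\}$ with $z\ge\alpha_k$. So the method can solve \eqref{Pk} for every slack and every objective at no cost. It also knows $g$ and $\nabla g$ on $C\cap Q_k$. Indeed, at a point $y$ with $g(y)=\alpha_k$, the derivative of $\max\{g,\alpha_k\}$ in a direction $v$ is $\max\{\langle\nabla g(y),v\rangle,0\}$.

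In particular, an iteration of (SBP-LFS) consists of two rounds of a safe method of order $1$: first the point $x_k$, then a line containing $x_k$ and $z_k$. Here $x_{k+1}$ may be selected by any rule that depends on $f$ and the feasible set of \eqref{Pk}.

\begin{Remark}
No level below $\alpha_k$ can be guaranteed to be feasible on the class $\G(C)$. Given $z<\alpha_k$, choose a convex nondecreasing $C^1$ function $\chi$ with $\chi>z$ everywhere and $\chi(s)=s$ for $s\ge\alpha_k$. Then $\chi\circ g$ belongs to $\G(C)$ and produces the same first $k$ answers as $g$, but its sublevel set at $z$ is empty. So the restriction to levels $z\ge\alpha_k$ in Definition \ref{safe} is forced on any method that never poses an infeasible subproblem.
\end{Remark}

\section{Preliminary Results}
In the first two lemmas, volumes and centroids are taken in the affine hull of the set $A$.

\begin{Lemma}\label{BM}
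Let $A$ be a compact convex set with $1\le\dim A\le N$, and let $h$ be convex and continuous on $A$. Then $z\mapsto(\vol\{x\in A:h(x)\le z\})^{1/N}$ is concave on $[\min_A h,\infty)$.
\end{Lemma}

\begin{proof}
For $N=\dim A$ this follows from the Brunn--Minkowski inequality \cite{Schneider}. For larger $N$, compose with the concave increasing function $s\mapsto s^{\dim A/N}$.
\end{proof}

The next lemma is a variant of the classical centroid inequalities of Minkowski and Gr\"unbaum \cite{Grunbaum,Schneider}.

\begin{Lemma}\label{tail}
Let $A$ be as in Lemma \ref{BM}, with centroid $c$, and let $w$ be an affine function that is nonnegative on $A$. Let $0<H\le\max_A w$, and put $q=(\vol\{x\in A:w(x)\ge H\}/\vol A)^{1/N}$. Then
\[
H\le\big(1+N(1-q)\big)\,w(c).
\]
In particular $\max_A w\le(\dim A+1)\,w(c)$, which also holds when $A$ is a point.
\end{Lemma}

\begin{proof}
Let $F(z)$ be the fraction of the volume of $A$ on which $w\ge z$, and let $e=1-q$. We have $F(0)=1$, and $F^{1/N}$ is concave on $[0,H]$ by Lemma \ref{BM}. Hence
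\[
w(c)=\int_0^\infty F(z)\,dz\ge H\int_0^1(1-es)^N\,ds .
\]
This proves the claim if $e=0$. If $e>0$, then $(1-e)^N\le(1+Ne)^{-1}$ gives
\[
\int_0^1(1-es)^N\,ds=\frac{1-(1-e)^{N+1}}{(N+1)e}\ge\frac1{1+Ne}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{moreau}
Let $G:\R^n\to\R$ be convex, let $\rho>0$, and put
\[
\hat g(x)=\min_y\Big\{G(y)+\frac{\|x-y\|^2}{2\rho}\Big\}.
\]
\begin{enumerate}[(i)]
\item The function $\hat g$ is convex with $(1/\rho)$-Lipschitz gradient, and $\inf G\le\hat g\le G$. The minimizing point $y$ is characterized by $(x-y)/\rho\in\partial G(y)$.
\item If $G\ge F$ and $F$ is $M$-Lipschitz, then $\hat g\ge F-\rho M^2/2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (i) is due to Moreau \cite{Moreau}. For (ii), use $G(y)\ge F(x)-M\|x-y\|$ and minimize over $\|x-y\|$.
\end{proof}

\section{Lower bound for (SBP) with smooth lower level objective function}

\begin{Theorem}\label{lower}
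Let $C\subset\R^n$ be a convex body, and let $d\ge0$ be an integer with $n\ge2d+1$. There is a constant $L$, depending only on $C$ and $d$, with the following properties.
\begin{enumerate}[(i)]
\item For every deterministic safe method of order $d$ there is $g\in\G(C)$ with $L$-Lipschitz gradient such that
\begin{equation}\label{main}
\alpha_k-\alpha\ \ge\ \frac1{4n+5}\exp\Big(-2k\sqrt{\frac{d+1}{n-d}}\Big)\qquad\text{for all }k\ge1 .
\end{equation}
\item Suppose that $n\ge4d+3$. For every randomized safe method of order $d$ there is $g\in\G(C)$ with $L$-Lipschitz gradient such that, almost surely,
\[
\liminf_{k\to\infty}\,(\alpha_k-\alpha)^{1/k}\ \ge\ \exp\Big(-4\sqrt{\frac{2(d+1)}{n-2d-1}}\Big).
\]
\end{enumerate}
\end{Theorem}

Before smoothing, the sublevel sets of our function are simplices whose facets move inward as the level decreases. Convexity allows a facet to speed up at any level, and this cannot be seen from above that level. In each round we speed up one facet so that it sweeps over the trial point. The construction below balances these increases of speed against the size of the simplex, so that the process can continue forever.

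Choose a simplex of maximal volume in $C$, and let $\lambda(x)=(\lambda_0(x),\dots,\lambda_n(x))$ be its barycentric coordinates. Replacing the $i$th vertex by $x$ multiplies the volume by $|\lambda_i(x)|$. Hence $|\lambda_i|\le1$ on $C$.

Fix $\sigma\in(0,1]$ and put
\[
r=e^{-\sigma},\qquad a_t=r^{2t},\qquad V_t=\frac{r^{1-t}}{1+r}\qquad(t=0,1,2,\dots).
\]
For $\kappa\in(0,1)$ let $\zeta=(1-(1+\kappa)r^2)/(1+r)$. We fix $\kappa$ so small that
\begin{equation}\label{kappa}
\zeta>0\qquad\text{and}\qquad\frac{1-\zeta r}{(1-\kappa)\,\zeta\,(1-r)}<1+\frac1{\sigma^2}.
\end{equation}
This is possible because, as $\kappa\to0$, we have $\zeta\to1-r$ and the fraction tends to
\[
1+\frac{r}{(1-r)^2}=1+\frac1{4\sinh^2(\sigma/2)}<1+\frac1{\sigma^2}.
\]

Let $e_0,\dots,e_n$ be the unit vectors of $\R^{n+1}$ and let $\bar e$ be their average. For a sequence $\omega=(i_1,i_2,\dots)$ with entries in $\{0,\dots,n\}$, define $v_0=V_0\bar e$, $b_0=0$ and, for $t\ge1$,
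\[
v_t=v_{t-1}+(V_t-V_{t-1})\big((1-\kappa)e_{i_t}+\kappa\bar e\big),\qquad
b_t=b_{t-1}+(a_{t-1}-a_t)\,v_t .
\]
The vectors $b_t$ and $v_t$ list the positions and the speeds of the facets. Both increase coordinatewise with $t$. Since $(a_{t-1}-a_t)V_t=r^{t-1}-r^t$, we have
\begin{equation}\label{sums}
\sum_i v_{t,i}=V_t,\qquad\sum_i b_{t,i}=1-r^t,\qquad v_{t,i}\ge\frac{\kappa V_t}{n+1}.
\end{equation}
Now set
\[
G_t(x)=a_t+\max_i\frac{b_{t,i}-\lambda_i(x)}{v_{t,i}},\qquad G=\sup_{t\ge0}G_t .
\]
The function $G_t$ depends only on $i_1,\dots,i_t$. By \eqref{sums} it is $\Lambda r^t$-Lipschitz, where $\Lambda>0$ does not depend on $t$ or $\omega$. The recursion for $b_t$ gives the second formula
\begin{equation}\label{second}
G_t(x)=a_{t-1}+\max_i\frac{b_{t-1,i}-\lambda_i(x)}{v_{t,i}}\qquad(t\ge1).
\end{equation}
Comparing \eqref{second} with the definition of $G_{t-1}$ and using $v_t\ge v_{t-1}$, we obtain
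\begin{equation}\label{order}
G_t\le\max\{G_{t-1},a_{t-1}\},\qquad\text{and}\qquad
G_{t-1}(x)\le a_{t-1}\ \Longrightarrow\ G_{t-1}(x)\le G_t(x).
\end{equation}
By induction, $G_j\le\max\{G_t,a_t\}$ for all $j\ge t$. Hence $G$ is a finite convex function and
\begin{equation}\label{trunc}
\max\{G,a_t\}=\max\{G_0,\dots,G_t,a_t\}.
\end{equation}
Finally, let $\hat g$ be given by Lemma \ref{moreau} with $\rho=\kappa/\Lambda^2$, and put $g_\omega=\hat g/(4n+5)$.

\begin{Lemma}\label{family}
For every $\omega$ the following statements hold.
\begin{enumerate}[(i)]
\item We have $g_\omega\in\G(C)$ and $\min_C g_\omega=\min_{\R^n}g_\omega=0$. The gradient of $g_\omega$ is Lipschitz with a constant independent of $\omega$.
\item For $t\ge0$ we have $\hat g\ge G_t-\kappa a_t/2$.
\item For $t\ge1$ the function $\max\{\hat g,(1+\kappa/2)a_t\}$ depends only on $i_1,\dots,i_t$.
\end{enumerate}
\end{Lemma}

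\begin{proof}
(i) Bound the maximum in $G_t$ from below by the average with weights $v_{t,i}/V_t$. By \eqref{sums} this gives $G_t\ge a_t-r^t/V_t$, and the right side tends to $0$. So $G\ge0$.

The vectors $b_t$ increase to a probability vector, which equals $\lambda(x^*)$ for some $x^*\in C$. Then $G_t(x^*)\le a_t$ for all $t$. By \eqref{order} the sequence $G_t(x^*)$ is nondecreasing, so $G(x^*)=0$. On $C$, \eqref{trunc} gives
\[
G\le\max\{G_0,1\}\le1+(n+1)\frac{1+r}{r}\le4n+5,
\]
since $r\ge e^{-1}$. The assertions now follow from Lemma \ref{moreau}(i).

(ii) Apply Lemma \ref{moreau}(ii) with $F=G_t$, and note that $\rho(\Lambda r^t)^2=\kappa a_t$.

(iii) Let $G'$ and $\hat g'$ come from another sequence with the same first $t$ entries. By symmetry it suffices to show that $\hat g(x)>(1+\kappa/2)a_t$ implies $\hat g'(x)=\hat g(x)$. Let $y$ be the minimizing point in the definition of $\hat g(x)$.

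Suppose that $G(y)\le a_t$. Then $G<a_{t-1}$ near $y$, so $G_0\le G_1\le\dots\le G_t$ near $y$ by \eqref{order}. Thus $G$ agrees near $y$ with $\sup_{j\ge t}G_j$, which is $\Lambda r^t$-Lipschitz. Since $(x-y)/\rho\in\partial G(y)$, we get $\|x-y\|\le\rho\Lambda r^t$. Then $\hat g(x)\le(1+\kappa/2)a_t$, a contradiction.

Hence $G(y)>a_t$, and \eqref{trunc} shows that $G'=G$ near $y$. So $(x-y)/\rho\in\partial G'(y)$, and $\hat g'(x)=\hat g(x)$.
\end{proof}

For $t\ge1$ we say that \emph{step $t$ blocks} a set $Q$ if $G_t>(1+\kappa)a_t$ on $Q$. This depends only on $Q$ and $i_1,\dots,i_t$.

\begin{Lemma}\label{block}
Fix $t\ge1$, the indices $i_1,\dots,i_{t-1}$, and an affine subspace $Q$ of dimension at most $d$. The number of values of $i_t$ for which step $t$ does not block $Q$ is less than $(d+1)(1+\sigma^{-2})$.
\end{Lemma}

\begin{proof}
Let $\delta=a_{t-1}-(1+\kappa)a_t$. Then $\delta V_t=\zeta r^{t-1}>0$ and $\delta V_{t-1}=\zeta r^t$. The affine map
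\[
w(x)=\lambda(x)-b_{t-1}-\delta v_{t-1}
\]
does not depend on $i_t$. By \eqref{sums}, its coordinates add up to $(1-\zeta r)r^{t-1}$ at every point. So $A=\{x\in Q:w(x)\ge0\}$ is a compact convex set of dimension at most $d$.

Suppose that step $t$ does not block $Q$ when $i_t=i$. By \eqref{second}, some $x\in Q$ satisfies $\lambda(x)\ge b_{t-1}+\delta v_t$, that is, $w(x)\ge\delta(v_t-v_{t-1})$. Thus $x\in A$ and
\begin{equation}\label{bad}
\max_A w_i\ge(1-\kappa)\,\delta\,(V_t-V_{t-1})=(1-\kappa)\,\zeta\,(1-r)\,r^{t-1}.
\end{equation}
If $A$ is empty, there is no such $i$. Otherwise let $c$ be its centroid. Lemma \ref{tail} gives
\[
\sum_{i=0}^n\max_A w_i\le(d+1)\sum_{i=0}^n w_i(c)=(d+1)(1-\zeta r)\,r^{t-1}.
\]
All terms on the left are nonnegative. By \eqref{kappa}, fewer than $(d+1)(1+\sigma^{-2})$ of them satisfy \eqref{bad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
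Run a deterministic method on $g_\omega$, and let $Q_1,Q_2,\dots$ be the subspaces it names. Put $T_0=0$, and let $T_k$ be the first $t>T_{k-1}$ such that step $t$ blocks $Q_k$, with $T_k=\infty$ if there is none.

\medskip\noindent\emph{Claim.} Suppose that $T_k=t<\infty$. Then every sequence $\omega'$ with the same first $t$ entries as $\omega$ leads to the same $Q_1,\dots,Q_{k+1}$ and the same $T_1,\dots,T_k$. If $k\ge1$, then moreover $\alpha_k\ge a_t/(4n+5)$.

\medskip
For $k=0$ this holds because $Q_1$ is chosen before any answer is received. Let $k\ge1$ and $j\le k$. By Lemma \ref{family}(ii), on $Q_j$ we have
\[
\hat g\ge G_{T_j}-\frac\kappa2a_{T_j}>\Big(1+\frac\kappa2\Big)a_{T_j}\ge\Big(1+\frac\kappa2\Big)a_t .
\]
This proves the bound on $\alpha_k$. With Lemma \ref{family}(iii), it also shows that $g_{\omega'}=g_\omega$ on $Q_j$ and that $\max\{g_{\omega'},\alpha_j\}=\max\{g_\omega,\alpha_j\}$ on $\R^n$. By induction on $j$, the two runs name the same subspaces and receive the same answers in rounds $1,\dots,k$. So they name the same $Q_{k+1}$. The times $T_1,\dots,T_k$ agree because $G_1,\dots,G_t$ do. This proves the claim.

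(i) Take $\sigma^2=(d+1)/(n-d)\le1$, so that $(d+1)(1+\sigma^{-2})=n+1$. Suppose that $i_1,\dots,i_{k-1}$ have been chosen so that $T_{k-1}=k-1$. By the claim, $Q_k$ does not depend on the later entries. By Lemma \ref{block}, at least one of the $n+1$ values of $i_k$ makes step $k$ block $Q_k$, and we choose it. This defines a sequence $\omega$ with $T_k=k$ for all $k$. Since $\alpha=0$ and $a_k=e^{-2\sigma k}$, the function $g_\omega$ satisfies \eqref{main}.

(ii) Take $\sigma^2=2(d+1)/(n-2d-1)\le1$, so that $(d+1)(1+\sigma^{-2})=(n+1)/2$. Fix the seed of the method, and let the entries of $\omega$ be independent and uniformly distributed. Let $X_t=1$ if $t$ is one of $T_1,T_2,\dots$, and $X_t=0$ otherwise.

By the claim, $i_1,\dots,i_{t-1}$ determine the largest $k$ with $T_k\le t-1$, and also $Q_{k+1}$. We have $X_t=1$ exactly when step $t$ blocks this subspace. Thus $X_t$ is a function of $i_1,\dots,i_t$, and Lemma \ref{block} gives
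\[
\mathbb E[X_t\mid i_1,\dots,i_{t-1}]\ge\frac12 .
\]
The strong law for bounded martingale differences yields $\liminf_t(X_1+\dots+X_t)/t\ge1/2$ almost surely. Hence, almost surely, all $T_k$ are finite, $\limsup_kT_k/k\le2$, and $\liminf_k\alpha_k^{1/k}\ge e^{-4\sigma}$. This holds for each seed. By Fubini's theorem there is one $\omega$ for which it holds for almost every seed.

For $L$ we take the larger of the Lipschitz constants that Lemma \ref{family}(i) provides in the two cases.
\end{proof}

\begin{Remark}
The bound \eqref{main} also applies to the iterates. Let $f$ be linear and nonconstant, and let $x$ solve \eqref{Pk} for the function constructed in (i). Then either $g(x)\ge\alpha_k$ or $x$ lies on the boundary of $C$. In the second case $\lambda_i(x)\le0$ for some $i$, so $G_0(x)\ge1$ and
\[
\hat g(x)\ge1-\frac\kappa2\ge\frac1{1+\kappa}>r^2\ge a_k .
\]
In both cases $g(x)-\alpha$ is at least the right side of \eqref{main}.
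\end{Remark}

\section{Algorithm for (SBP) attaining the asymptotically optimal rate}
We now show that the constant in Theorem \ref{lower}(i) is asymptotically sharp for $d=0$. The algorithm extends $g$ below the current level by its known tangent planes, and evaluates $g$ at the centroid of a lower sublevel set of this extension.

For $y\in\inte C$ write $\ell_y(x)=g(y)+\langle\nabla g(y),x-y\rangle$. Given $y_k\in\inte C$ with $g(y_k)=\alpha_k$, define
\[
h_k=\sup\{\ell_y:\ y\in\inte C,\ g(y)\ge\alpha_k\}.
\]
This is a finite convex function with $h_k\le g$, and it increases as $\alpha_k$ decreases. By continuity, $h_k=g$ at all points of $C$ where $g>\alpha_k$. Hence
\begin{equation}\label{exact}
\{x\in C:h_k(x)\le z\}=\{x\in C:g(x)\le z\}\qquad\text{for } z\ge\alpha_k .
\end{equation}

A safe method knows $h_k$, because the supremum is unchanged if we keep only $y_k$ and the points with $g(y)>\alpha_k$. To see this, let $y\in\inte C$ satisfy $g(y)=\alpha_k$. If $\nabla g(y)\ne0$, then $y$ is a limit of points with $g>\alpha_k$. If $\nabla g(y)=0$, then both $y$ and $y_k$ minimize $g$, and $\ell_y=\ell_{y_k}$. Only the restriction of $\max\{g,\alpha_k\}$ to $C$ is used here. It is determined by the optimal values of the problems \eqref{Pk} with linear objectives and positive slacks, since these give the support functions of the sublevel sets.

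Put
\[
N=\max\{n,144\},\qquad\tau=\frac1{\sqrt N},\qquad m=\lceil\sqrt N\,\rceil,\qquad
p=\Big\lceil\tfrac14\sqrt N\ln N\Big\rceil,\qquad T=m+p .
\]

\noindent\textbf{Algorithm for (SBP) with look-ahead centroids: (SBP-LAC)}
\begin{enumerate}
\item Let $y_1$ be the centroid of $C$. Set $\alpha_1=g(y_1)$, $k=1$ and $D=1$.
\item Set $H=3\tau D$, and repeat the following $T$ times.
\begin{enumerate}
\item Let $A_k=\{x\in C:h_k(x)\le\alpha_k-H\}$.
\item If $A_k$ has positive $n$-dimensional volume, let $y_{k+1}$ be its centroid. Otherwise let $y_{k+1}=y_k$.
\item Set $\alpha_{k+1}=g(y_{k+1})$ and increase $k$ by one.
\end{enumerate}
\item Replace $D$ by $6\tau D$ and return to Step 2.
\end{enumerate}
The $k$th approximate solution $x_k$ is any $\epsilon_k$-minimizer of \eqref{Pk}.

A centroid chosen in Step 2(b) lies in $\inte C$ and satisfies $h_k(y_{k+1})<\alpha_k$. By the definition of $h_k$, this forces $g(y_{k+1})<\alpha_k$. So $\alpha_k$ is always the best value found, and (SBP-LAC) is a deterministic safe method of order $0$.

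\begin{Remark}
Looking below the current level is essential. Let $C$ be a simplex and $g=1-\lambda_0$. The sublevel sets in $C$ are simplices, and every affinely equivariant center of a simplex is its centroid. So moving to such a center of the current sublevel set reduces $\alpha_k-\alpha$ only by the factor $n/(n+1)$.
\end{Remark}

\begin{Theorem}\label{upper}
Let $C\subset\R^n$ be a convex body and $g\in\G(C)$. Then (SBP-LAC) satisfies
\[
\alpha_k-\alpha\le\Big(\frac6{\sqrt N}\Big)^{\lfloor(k-1)/T\rfloor}\qquad\text{for all }k\ge1 .
\]
Moreover $f(x_k)\le f^*+\epsilon_k$ and $g(x_k)\le\alpha_k+\eta_k$. If $\epsilon_k,\eta_k\to0$, every cluster point of $\{x_k\}$ solves \eqref{sbp}.
\end{Theorem}

\begin{proof}
Call one execution of Step 2 a stage. We show that if the error $\alpha_k-\alpha$ is at most $D$ at the start of a stage, then it is at most $2H=6\tau D$ at the end. Renumber the indices in the stage as $t=0,\dots,T$, and put
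\[
s_t(z)=\big(\vol\{x\in C:h_t(x)\le z\}\big)^{1/N}.
\]
By Lemma \ref{BM}, $s_t$ is concave where it is positive. Since $h_t\le g$, we have $s_t(z)>0$ for $z>\alpha$. So if $s_t(\alpha_t-H)=0$ for some $t\le T$, then $\alpha_T-\alpha\le\alpha_t-\alpha\le H$ and we are done. Otherwise we may define
\[
\mu_t=\frac{s_t(\alpha_t)}{s_t(\alpha_t-H)}-1\ge0\quad(t\le T),\qquad
\xi_t=\frac{\alpha_t-\alpha_{t+1}}H>0\quad(t<T).
\]
We estimate the growth of $\mu_t$ in one round. Fix $t<T$, write $\phi=s_{t+1}$, and note that $\phi$ is positive, nondecreasing and concave on $[\alpha_{t+1}-H,\infty)$. Let
\[
\mu'=\frac{\phi(\alpha_t)}{\phi(\alpha_t-H)}-1\ge0 .
\]

\emph{The effect of the new tangent plane.} The affine function $w=\alpha_t-\ell_{y_{t+1}}$ is nonnegative on $A_t$, because $\ell_{y_{t+1}}\le g\le\alpha_t$ there by \eqref{exact}. Its value at the centroid of $A_t$ is $\xi_tH$. Since $h_{t+1}\ge\max\{h_t,\ell_{y_{t+1}}\}$, we have
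\[
\{x\in C:h_{t+1}(x)\le\alpha_t-H\}\subset\{x\in A_t:w(x)\ge H\}.
\]
The set on the left has positive volume. By Lemma \ref{tail}, the ratio $q=\phi(\alpha_t-H)/s_t(\alpha_t-H)\in(0,1]$ therefore satisfies $1-q\ge\tau^2(1/\xi_t-1)$. Also $\phi(\alpha_t)=s_t(\alpha_t)$ by \eqref{exact}. Hence $1+\mu'=(1+\mu_t)/q\ge1+\mu_t+(1-q)$, and so
\begin{equation}\label{cut}
\mu'\ge\mu_t+\tau^2\Big(\frac1{\xi_t}-1\Big).
\end{equation}

\emph{The effect of lowering the level.} The chord of $\phi$ over $[\alpha_t-H,\alpha_t]$ has slope $\mu'\phi(\alpha_t-H)/H$. By concavity,
\[
0<\phi(\alpha_{t+1}-H)\le(1-\xi_t\mu')\,\phi(\alpha_t-H),\qquad
\phi(\alpha_{t+1})-\phi(\alpha_{t+1}-H)\ge\mu'\,\phi(\alpha_t-H).
\]
Thus $u=\xi_t\mu'$ lies in $[0,1)$, and
\begin{equation}\label{slide}
\mu_{t+1}\ge\frac{\mu'}{1-u}\ge\mu'.
\end{equation}

\emph{Combining the two effects.} If $u>0$, the Cauchy--Schwarz inequality gives
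\[
\frac{(1-\tau)^2}{1-u}+\frac{\tau^2}{u}\ge1 .
\]
Multiplying by $\mu'$ and using \eqref{slide}, we get $(1-\tau)^2\mu_{t+1}+\tau^2/\xi_t\ge\mu'$. This is trivially true also when $u=0$. By \eqref{cut}, it follows that $(1-\tau)^2\mu_{t+1}\ge\mu_t-\tau^2$. Since $\tau^2+\tau(1-\tau)^2\le\tau$, we conclude that
\begin{equation}\label{growth}
\mu_{t+1}-\tau\ge\frac{\mu_t-\tau}{(1-\tau)^2}.
\end{equation}

\emph{The whole stage.} The total decrease of the level is at most $D$, so $\sum_{t<m}\xi_t\le1/(3\tau)$. Hence $\sum_{t<m}1/\xi_t\ge3\tau m^2$. Summing \eqref{cut} with the help of \eqref{slide}, and using $\tau m\ge1$, we obtain
\[
\mu_m\ge\tau^2(3\tau m^2-m)\ge2\tau .
\]
Applying \eqref{growth} in the remaining $p$ rounds gives
\[
\mu_T\ge\tau(1-\tau)^{-2p}\ge\tau e^{2\tau p}\ge1,
\]
that is, $s_T(\alpha_T-H)\le s_T(\alpha_T)/2$. If we had $\alpha<\alpha_T-2H$, then $s_T(\alpha_T-2H)>0$, and concavity would give $s_T(\alpha_T-H)>s_T(\alpha_T)/2$. Hence $\alpha_T-\alpha\le2H$, as required.

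The first stage starts with an error of at most $1$, so the stated rate follows by induction. Every solution of \eqref{sbp} is feasible for \eqref{Pk}, which gives $f(x_k)\le f^*+\epsilon_k$. The bound on $g(x_k)$ is the constraint of \eqref{Pk}. Since $6/\sqrt N\le1/2$, we have $\alpha_k\to\alpha$, and the last assertion follows from the continuity of $f$ and $g$.
\end{proof}

\begin{Corollary}\label{sharp}
Let $C\subset\R^n$ be a convex body with $n\ge2$, and let $0<\varepsilon<1$. Let $K(\varepsilon)$ be the least $k$ such that some deterministic safe method of order $0$ guarantees $\alpha_k-\alpha\le\varepsilon$ for all $g\in\G(C)$. Then, with an absolute constant $c$,
\[
\frac{\sqrt n}2\,\ln\frac1{(4n+5)\varepsilon}\ \le\ K(\varepsilon)\ \le\
\Big(\frac12+\frac c{\ln n}\Big)\sqrt n\,\ln\frac1\varepsilon+c\sqrt n\,\ln n .
\]
\end{Corollary}

\begin{proof}
The lower bound is \eqref{main} with $d=0$. Theorem \ref{upper} gives
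\[
K(\varepsilon)\le1+T+\frac{T\ln(1/\varepsilon)}{\frac12\ln N-\ln6},
\qquad\text{where}\quad T\le\sqrt N\Big(\frac14\ln N+1\Big)+2 .
\]
This yields the upper bound.
\end{proof}

\begin{Remark}
Both bounds in Corollary \ref{sharp} remain valid if $\G(C)$ is restricted to functions with $L$-Lipschitz gradient, where $L$ is the constant of Theorem \ref{lower}. That constant depends on $C$ but not on $\varepsilon$. So, to leading order, the best safe method loses nothing by giving up this Lipschitz assumption.

For methods of order $1$ and $n\ge3$, Theorem \ref{lower} gives the lower bound $\frac12\sqrt{(n-1)/2}\,\ln\frac1{(4n+5)\varepsilon}$. Exact line searches therefore save asymptotically at most a factor $\sqrt2$. We have not determined the sharp constant for line searches or for randomized methods, and we do not know whether the order $\sqrt{n/d}\,\ln(1/\varepsilon)$ can be attained for large $d$.
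\end{Remark}

\begin{thebibliography}{99}\small
\bibitem{BS} A. Beck and S. Sabach, A first order method for finding minimal norm-like solutions of convex optimization problems, \emph{Math. Program.} 147 (2014).
\bibitem{BP} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, \emph{Math. Program.} 195 (2022).
\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, \emph{NeurIPS} (2019), arXiv:1906.10655.
\bibitem{Cabot} A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, \emph{SIAM J. Optim.} 15 (2005).
\bibitem{DDPR} S. Dempe, J. Dutta, T. Pandit and K. S. Mallikarjuna Rao, A simple algorithm for the simple bilevel programming (SBP) problem, arXiv preprint, April 2025.
\bibitem{Grunbaum} B. Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, \emph{Pacific J. Math.} 10 (1960).
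\bibitem{GN} C. Guzm\'an and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, \emph{J. Complexity} 31 (2015).
\bibitem{Huard} P. Huard, Resolution of mathematical programming with nonlinear constraints by the method of centers, in J. Abadie (ed.), \emph{Nonlinear Programming}, North-Holland, 1967.
\bibitem{LNN} C. Lemar\'echal, A. Nemirovskii and Yu. Nesterov, New variants of bundle methods, \emph{Math. Program.} 69 (1995).
\bibitem{Levin} A. Yu. Levin, On an algorithm for the minimization of convex functions, \emph{Soviet Math. Dokl.} 6 (1965).
\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an and M. Molina, Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization, arXiv:2609.21880 (2026).
\bibitem{MBG} A. Mishkin, A. Bietti and R. M. Gower, Level set teleportation: an optimization perspective, \emph{AISTATS} (2025), arXiv:2403.03362.
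\bibitem{Moreau} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bull. Soc. Math. France} 93 (1965).
\bibitem{Nem94} A. Nemirovski, On parallel complexity of nonsmooth convex optimization, \emph{J. Complexity} 10 (1994).
\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{NN} Yu. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.
\bibitem{Newman} D. J. Newman, Location of the maximum on unimodal surfaces, \emph{J. ACM} 12 (1965).
\bibitem{PP} O. Pironneau and E. Polak, On the rate of convergence of certain methods of centers, Technical Report UCB/ERL M296, University of California, Berkeley, 1971.
\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{Solodov} M. Solodov, An explicit descent method for bilevel convex optimization, \emph{J. Convex Anal.} 14 (2007).
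\bibitem{WSJ} J. Wang, X. Shi and R. Jiang, Near-optimal convex simple bilevel optimization with a bisection method, \emph{AISTATS} (2024).
\bibitem{ZCXZ} H. Zhang, L. Chen, J. Xu and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, \emph{NeurIPS} (2024), arXiv:2409.06530.
\end{thebibliography}

\end{document}
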